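# A Non-Squeezing Law for Performance Prescription in Frictionless Manipulators with All Sensors Faulty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which funnels can be prescribed on the true tracking error of a manipulator when every position sensor has a fault whose value and rate have unknown bounds. The arm is serial, revolute, frictionless and exactly known, and its torque is not limited. Using Gromov's non-squeezing theorem, we derive an integral inequality that the funnel must satisfy under any deterministic controller. It excludes all funnels that shrink faster than $t^{-1/2}$ on every joint. Conversely, an inequality of the same form is sufficient under a condition on the inertia matrix, provided that the initial position error and the integral of the cubed base-joint funnel are small. The inertia condition holds for planar arms with two or more links whose centers of mass lie on the links. The torque we construct uses no measurement. For small initial position errors and nonzero mean absolute gravitational stiffness, it makes the base joint converge at the rate $t^{-1/2}$ and all other joints at any prescribed rate.

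## 1. Introduction

Performance prescription is the requirement that a tracking error stay inside a funnel chosen in advance [2, 3]. Controllers that meet it normally measure the error. For Euler–Lagrange systems, recent designs dispense with velocity measurements [4, 5], but they still measure positions.

In [1], Ebrahimi et al. combine performance prescription with compensation of position sensor faults. The bounds on the fault and on its derivative are unknown, and in their second example all encoders are faulty. Their funnel is imposed on the estimated tracking error, while the true error is only asserted to approach a neighborhood of zero. This raises the question studied here: which funnels can be imposed on the *true* error when all sensors are faulty?

An indistinguishability argument, familiar from sensor attacks [6], reduces this question to open-loop control. Three lines of work are therefore relevant.

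The first is open-loop stabilization, which goes back to Kapitza's pendulum. In [7], inverted multiple pendulums are stabilized by vibrating the pivot. In [8, 9], averaged potentials are used to study oscillatory inputs, and in [10], open-loop stable repetitive motions are designed for robotic arms. Convergence in this line of work comes from friction, which is absent from the model of [1].

The second is the steering of a set of states with one input. In [11], small-time approximate controllability on the group of Hamiltonian diffeomorphisms is proved for a particle with constant inertia, driven by uniform forces and an additional Gaussian potential. That result concerns the final state. It imposes no constraint along the way, and it uses a position-dependent force in every direction. A manipulator has no such controllable force along its base joint.

The third is symplectic rigidity. In [12, 13], Gromov's theorem [14] and related invariants are used to limit the joint position and momentum uncertainty of Hamiltonian systems. Such limits do not by themselves restrict a funnel, which constrains positions only.

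To our knowledge, neither a limit on the funnel nor an open-loop torque enforcing a vanishing funnel was known for a frictionless arm. The contributions of this paper are:

1. A necessary condition on the funnel, valid for every frictionless serial revolute arm and every deterministic controller (Theorem 1).
2. A sufficient condition of the same form, under an inertia assumption and two smallness conditions. It places no restriction on the decay of the non-base funnels (Theorem 2).
3. The sharp decay exponent $1/2$, with the leading constant determined within a factor of $1.6$. This holds under the inertia assumption, for small initial position errors and nonzero mean absolute gravitational stiffness (Corollary 1).
4. A trade-off between the decay rate and the final width of the exponential funnel of [1] (Corollary 2).
5. A verification of the inertia assumption along every reference, for planar arms with $n\ge2$ links whose centers of mass lie on the links (Section 5).

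**Notation.** $\|\cdot\|$ is the 2-norm, $e_1=(1,0,\dots,0)^T$, and $\partial_i=\partial/\partial q_i$. For a symmetric matrix, $S>0$ and $S\ge0$ denote definiteness and semidefiniteness. $\mathrm{Sp}(2m)$ is the real symplectic group and $\Omega$ is the standard symplectic form. Results quoted from the literature are stated in Appendix A.

## 2. Problem Overview

Consider a serial arm with a fixed base and $n\ge2$ revolute joints,

$$M(q)\ddot q+D(q,\dot q)\dot q+G(q)=u,\qquad q\in\mathbb R^n. \tag{1}$$

Here $M>0$ is the inertia matrix, $D\dot q$ collects the Coriolis and centrifugal terms, and $G=\nabla U$ is the gravity torque. Both $M$ and $U$ are analytic and $2\pi$-periodic in each angle.

Write $q=(q_1,x)$, where $q_1$ is the base angle and $x\in\mathbb R^m$, $m=n-1$, is the *shape*. Turning the base moves the arm rigidly, so $M$ depends only on $x$. With $W=M^{-1}$ and $p=(p_1,p_x)=M\dot q$, system (1) has the Hamiltonian

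$$H_u=\tfrac12p^TWp+U-u^Tq,\qquad\text{and in particular}\qquad \dot p_1=u_1-G_1(q). \tag{2}$$

The energy balance shows that solutions exist for all time when $u$ is locally integrable.

The measurement is $y_f=q+f$. A fault $f$ is admissible if it is bounded and Lipschitz, and neither bound is known. This is the fault class of [1] with fault distribution matrix $E=I_n$.

Let $y_d:[0,\infty)\to\mathbb R^n$ be a continuous reference and let $\tilde q=q-y_d$. When the fault begins, at $t=0$, the state is known to lie in

$$\mathcal B=\Big\{(q,p):\ \frac{\tilde q^TM(y_d(0))\,\tilde q}{r_q^2}+\frac{p^TW(y_d(0))\,p}{r_p^2}\le1\Big\},\qquad r_q,r_p>0. \tag{3}$$

A *controller* is a deterministic causal map from $y_f$ to a locally integrable torque. A *funnel* is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of positive continuous functions. It is *feasible* if some controller has the following property. For every initial state in $\mathcal B$ and every admissible fault, the closed loop has a global solution, and every closed-loop solution satisfies

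$$|\tilde q_i(t)|\le\mu_i(t),\qquad i=1,\dots,n, \tag{4}$$

as long as it is defined.

The results involve the quantities

$$J=r_qr_p,\qquad b=r_p\sqrt{M_{11}(y_d(0))},\qquad k(t)=\partial_1G_1(y_d(t)),$$

$$L=\max_q\sum_i|\partial_iG_1|,\qquad B=\max_q|\partial_1^2G_1|.$$

Thus $b$ is the largest value of $|p_1|$ on $\mathcal B$, and $k$ is the gravitational stiffness of the base joint along the reference.

## 3. Performance Limit

We first show that the measurement cannot help.

**Lemma 1.** *A funnel is feasible if and only if one locally integrable torque $u(\cdot)$ gives (4) for all initial states in $\mathcal B$.*

*Proof.* Such a torque is a controller. Conversely, let a controller enforce (4), and let $(q^0,u^0)$ be its fault-free run from the center of $\mathcal B$. Let $q$ be the response to $u^0$ from another state in $\mathcal B$. Given $T$, set $f=q^0-q$ on $[0,T]$ and keep $f$ constant afterwards. This fault is admissible and gives $y_f=q^0$ on $[0,T]$. By causality, $(q,u^0)$ is a closed-loop solution on $[0,T]$, so it satisfies (4). ∎

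**Theorem 1.** *Every feasible funnel satisfies*

$$\mu_1(t)\Big(b+\int_0^t\Delta\Big)\ge\frac\pi4J\qquad\text{for all }t\ge0, \tag{5}$$

*where*

$$\Delta=\min\Big\{L\max_i\mu_i,\ \ |k|\mu_1+\tfrac B2\mu_1^2+L\max_{i\ge2}\mu_i\Big\}.$$

*In particular, no funnel with $\max_i\mu_i(t)=o(t^{-1/2})$ is feasible.*

*Proof.* Take the torque of Lemma 1. Its time-$t$ flow is a symplectic diffeomorphism. The canonical substitution

$$\tilde q=\sqrt{r_q/r_p}\;M^{-1/2}q',\qquad p=\sqrt{r_p/r_q}\;M^{1/2}p',\qquad M=M(y_d(0)),$$

identifies $\mathcal B$ with a ball of radius $\sqrt J$.

Inside the funnel, $|G_1(q)-G_1(y_d)|\le\Delta$. By (2), every solution from $\mathcal B$ therefore obeys

$$\Big|p_1(t)-\int_0^t\big(u_1-G_1(y_d)\big)\Big|\le b+\int_0^t\Delta .$$

Hence the image of $\mathcal B$ projects into a rectangle of area $4\mu_1(t)(b+\int_0^t\Delta)$ in the $(q_1,p_1)$-plane. Lemma A1 gives (5). If $\max_i\mu_i=o(t^{-1/2})$, then $\int_0^t\Delta=o(t^{1/2})$ and the left side of (5) tends to zero. ∎

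**Remark 1:** *Conservation of volume does not give (5), because the momenta $p_x$ are unconstrained. Gromov's theorem prevents these momenta from absorbing the uncertainty of the base joint. That uncertainty must pass into $p_1$, and only gravity can transfer it.*

**Remark 2:** *The same argument in the $(q_i,p_i)$-plane shows that the values of $p_i(t)$ span an interval of length at least $\pi J/(2\mu_i(t))$. Every controller that enforces a vanishing funnel thus produces speeds that are not bounded uniformly over time, initial states and faults.*

## 4. Controller Design

For a configuration $a$ and a symmetric $n\times n$ matrix $S$, define the symmetric $m\times m$ matrix

$$K_a(S)=\tfrac12\nabla_x^2\operatorname{tr}(SW)(a).$$

**Assumption 1.**

- (a) For each $t$ there is $S>0$ with $K_{y_d(t)}(S)>0$.
- (b) For at least one $a$, the map $K_a$ is onto the symmetric $m\times m$ matrices.
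- (c) $M_{11}$ is not constant.

**Theorem 2.** *Let Assumption 1 hold and let $\Lambda>2$. There is $c_0>0$, depending only on $\Lambda$, the arm and $y_d(0)$, with the following property. Suppose that*

$$\mu_1(t)\Big(b+\int_0^t|k|\mu_1\Big)\ge\Lambda J\qquad\text{for all }t\ge0, \tag{6}$$

*and that*

$$r_q\le c_0\min\{1,\mu_1(0),\dots,\mu_n(0)\},\qquad \int_0^\infty B\mu_1^3\le c_0J. \tag{7}$$

*Then the funnel is enforced by a piecewise continuous open-loop torque.*

The functions $\mu_2,\dots,\mu_n$ may decay arbitrarily fast, and $r_p$ need not be small.

The design has three parts. An accelerating vibration first squeezes the shape error. Small fast loops then keep it squeezed and give the base an effective inverse inertia of any value, including zero and negative values. Finally, this inverse inertia is scheduled so that gravity converts the base error into momentum.

### 4.1. Extended System

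Following the averaged-potential method [8, 9], we allow a second piecewise continuous input $S(t)\ge0$ and consider

$$H_{u,S}=H_u+\tfrac12\operatorname{tr}(SW). \tag{8}$$

The equation for $p_1$ in (2) is unchanged.

**Lemma 2.** *Fix an input $(u,S)$ on $[t_0,t_1]$, a compact set of initial states, and $\varepsilon>0$. There is a piecewise continuous torque such that, from each of these states, the positions in (1) and (8) differ by at most $\varepsilon$ at all times, and the final states differ by at most $\varepsilon$.*

*Proof.* Take uniformly bounded smooth matrix functions $\Sigma_\nu$ that vanish at $t_0$ and $t_1$ and converge to $S^{1/2}$ in $L^2$. Set

$$P_\nu=\sqrt2\,\Sigma_\nu\,(\sin\nu t,\dots,\sin n\nu t)^T.$$

Then $P_\nu\to0$ and $P_\nu P_\nu^T\to S$ weakly. Apply the torque $u+\dot P_\nu$ and use $p-P_\nu$ as the new momentum. The Hamiltonian becomes $H_{u,P_\nu P_\nu^T}+p^TWP_\nu$, and Lemma A2 applies. ∎

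Set $w=1/M_{11}$, $A=wM_{x1}$ and $N=W_{xx}>0$. At a configuration $a=(a_1,a_x)$ we use the canonical coordinates

$$\xi=x-a_x,\qquad \phi=q_1-a_1+A(a)^T\xi,\qquad \rho=p_1,\qquad \zeta=p_x-A(a)p_1. \tag{9}$$

We write $z=(\xi,\zeta)$ and identify it with $\xi+\mathrm i\zeta\in\mathbb C^m$. Completing the square gives

$$p^TWp=w(x)\rho^2+\big\|N(x)^{1/2}\big(\zeta-(A(x)-A(a))\rho\big)\big\|^2. \tag{10}$$

We also write $u_a(S)=\frac12\nabla_q\operatorname{tr}(SW)(a)$. Without gravity, the *holding input* $(u_a(S),S)$ makes $(a,0)$ an equilibrium.

### 4.2. Squeezing the Shape Error

**Lemma 3.** *Let $a=y_d(t_0)$. There are $C,\delta_*>0$, depending only on the arm and $a$, with the following property. Let $\mathcal X$ be a compact set of states on which $\|\xi\|\le\delta$, where $0<\delta\le\delta_*$. For all sufficiently large $\lambda_0$ and all $\lambda>\lambda_0$, there is an input of (8) on an interval $[t_0,t']$, with $t'-t_0\le C/\lambda_0$, such that all solutions from $\mathcal X$ satisfy*

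$$\|\xi\|\le C\delta,\qquad |\phi-\phi(t_0)|\le C\delta^2,\qquad |\dot p_1|\le C$$

*on this interval, and $\|(\xi,p/\lambda)\|\le C\delta\sqrt{\lambda_0/\lambda}$ at $t'$.*

*Proof.* Choose $S>0$ with $K=K_a(S)>0$, and $\gamma>0$ with $\gamma^2/4$ smaller than every eigenvalue of $NK$. Let $\dot\omega=\gamma\omega^2$ and $\omega(t_0)=\lambda_0$, and stop at the time $t'$ when $\omega=\lambda$. Then $t'-t_0<1/(\gamma\lambda_0)$. Apply the input

$$\big(\omega^2u_a(S)+G(y_d),\ \omega^2S\big).$$

It gives $\dot p_1=G_1(y_d)-G_1(q)$, which is bounded.

Introduce the time $s$ by $ds=\omega\,dt$, so that $\omega=\lambda_0e^{\gamma s}$. Apply (9) to $(q,p/\omega)$ and put $Y=(\rho,z)$. Up to errors $O(\|Y\|^2+\omega^{-2})$, uniform in $\phi$, we have

$$\rho'=-\gamma\rho,\qquad \xi'=N\zeta,\qquad \zeta'=-K\xi-\gamma\zeta .$$

The acceleration of the vibration thus acts as friction. This linear system is diagonalizable, and its eigenvalues have real parts at most $-\gamma/2$. By variation of constants, $Y_*(s)=\max_{s'\le s}e^{\gamma s'/2}\|Y(s')\|$ satisfies

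$$Y_*\le C\big(\|Y(0)\|+\lambda_0^{-2}+Y_*^2\big)$$

as long as $Y_*\le1$. For large $\lambda_0$ we have $\|Y(0)\|+\lambda_0^{-2}\le2\delta$. If $\delta_*$ is small, continuity gives $\|Y(s)\|\le C\delta e^{-\gamma s/2}$ with a larger $C$. This proves the bounds on $\xi$ and on the final state.

Finally, (10) gives $\phi'=w(a)\rho+O(\|Y\|^2)$. Here $\int\|Y\|^2ds\le C\delta^2$, while $\int|\rho|\,ds=\int|p_1|\,dt\le\delta^2$ for large $\lambda_0$. ∎

### 4.3. Loops with Assigned Inertia

In this subsection gravity is omitted from (8). A *loop at $a$* is an input that takes $(a,0)$ back to itself. The corresponding motion is its nominal motion, and its flow map $\Psi$ is its return map.

The angle $\phi$ does not enter the equations of motion, and $\rho$ changes by $\int u_1=0$. Hence

$$\Psi(\phi,\rho,z)=\big(\phi+h(\rho,z),\ \rho,\ \psi(\rho,z)\big), \tag{11}$$

and each $\psi(\rho,\cdot)$ is symplectic.

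Two symmetries will be used.

- **Scaling.** Replacing $(u,S)(s)$ by $\lambda^2(u,S)(\lambda t)$ replaces solutions $(q,p)(s)$ by $(q,\lambda p)(\lambda t)$.
- **Reversal.** Playing a loop backwards gives a loop with return map $R\Psi^{-1}R$, where $R(q,p)=(q,-p)$.

Call $a$ *regular* if $K_a$ is onto, $K_a(S)>0$ for some $S>0$, and $\nabla w(a)\ne0$. By analyticity and Assumption 1(b,c), the first and third properties hold on an open dense set. The second property is open. Thus regular configurations accumulate at every $y_d(t)$.

Fix angles $\vartheta_j$ such that $\vartheta_1,\dots,\vartheta_m,2\pi$ are rationally independent, and let $\Theta=\operatorname{diag}(e^{\mathrm i\vartheta_j})$.

**Lemma 4.** *Let $a$ be regular, $\alpha\in\mathbb R$ and $\varepsilon>0$. There is a loop at $a$, of some duration $T>0$, whose nominal position stays within $\varepsilon$ of $a$ and whose return map satisfies*

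$$\Psi R\Psi=R,\qquad D\Psi(0)(\phi,\rho,z)=(\phi+\alpha T\rho,\ \rho,\ \Theta z). \tag{12}$$

*Proof.* **Step 1: holding loops.** Under a holding input, the linearized equations are

$$\phi'=w(a)\rho,\qquad \xi'=N\zeta,\qquad \zeta'=-K\xi ,$$

where $K=K_a(S)$ can range over a nonempty open set of positive definite matrices.

To compute the Lie algebra of the $z$-equations, normalize $N=I$. The available Hamiltonians span $\|\zeta\|^2$ and all forms $\xi^TK\xi$ with $K$ symmetric. Their Poisson brackets give $\xi^TK\zeta$, and then $\xi^T[K,K']\zeta$ and $\zeta^TK\zeta$. Together these span all quadratic forms.

Each available Hamiltonian is positive definite, so its flow is relatively compact. By Lemma A3, every $Q\in\mathrm{Sp}(2m)$ is realized by a sequence of holding inputs. If its duration is $T$, this *holding loop* has linear part $(\phi+w(a)T\rho,\rho,Qz)$. By scaling, $Q=I$ is realized with every positive duration. Recurrence is used in a similar way in [11, 15].

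**Step 2: coupling $\rho$ to the shape.** With $S=0$, choose $u$ to produce the motion $a+\epsilon g(s)e_1$, $0\le s\le1$. Here $g$ increases smoothly from $0$ to $1$, with $g'(0)=g'(1)=0$. Along this motion $z=0$, and the base momentum is $P=\epsilon g'/w(a)$. By (10), the linearization for a deviation $\rho$ from $P$ is

$$\xi'=N\zeta+O(\epsilon)z,\qquad \zeta'=O(\epsilon)z-P\,\nabla w(a)\,\rho .$$

It maps $z$ to $Q_1z+v_1\rho$, where the $\zeta$-component of $v_1$ is $-\epsilon\nabla w(a)/w(a)+O(\epsilon^2)$. Fix $0<\epsilon<\varepsilon$ so small that $v_1\ne0$.

Now apply a holding loop with $Q=\pm I$ and move back to $a$. If the return motion acts by $z\mapsto Q_2z+v_2\rho$, the total coefficient of $\rho$ is $\pm Q_2v_1+v_2$. It is nonzero for at least one sign.

The group $\mathrm{Sp}(2m)$ is transitive on nonzero vectors. Adding holding loops before and after, we therefore obtain for each $v\ne0$ a loop whose linear part acts by $z\mapsto z+v\rho$. Since this linear part is symplectic, it has the form

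$$\Gamma(v,d):(\phi,\rho,z)\mapsto\big(\phi+\Omega(v,z)+d\rho,\ \rho,\ z+v\rho\big)$$

for some $d$.

**Step 3: assigning the shear.** Direct composition gives

$$\Gamma(v',d')\,\Gamma(v,d)=\Gamma\big(v+v',\,d+d'+\Omega(v',v)\big).$$

Fix four loops with vectors $v,v',-v,-v'$, where $\Omega(v',v)=\pm1$. Run each of them $\ell$ times, in this order. The duration is $O(\ell)$ and the linear part is $\Gamma(0,\pm2\ell^2+O(\ell))$. This is the commutator behind geometric phase gates for trapped ions [16].

Append a fixed holding loop with $Q=\Theta^{1/2}=\operatorname{diag}(e^{\mathrm i\vartheta_j/2})$. The result has some duration $T$ and linear part $(\phi+d\rho,\rho,\Theta^{1/2}z)$, where $d/T$ is as large as desired, with either sign.

Next, append a holding loop with $Q=I$ and duration $s$. The ratio becomes $(d+w(a)s)/(T+s)$, which takes every value strictly between $d/T$ and $w(a)$. The value $w(a)$ itself is given by Step 1. So the ratio can be made equal to $\alpha$.

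**Step 4: symmetrization.** Let $\Phi$ be the return map of this loop. Follow the loop by its reversal, so that $\Psi=R\Phi^{-1}R\Phi$. Then $\Psi R\Psi=R$. Conjugation by $R$ inverts both the shear and the rotation, so $D\Psi(0)=D\Phi(0)^2$. The duration also doubles, which gives (12). ∎

### 4.4. Reduced Dynamics

We now restore gravity. *Running a gravity-free input at speed $\lambda$* means scaling it by $\lambda$ and adding $G(y_d(t))$ to the torque. Let $(\bar q,\bar p)$ be the scaled gravity-free nominal motion, and set

$$\eta=\lambda^{-1/2},\qquad \hat\chi=(q_1-\bar q_1,\ p_1-\bar p_1),\qquad Y=\big(x-\bar x,\ (p-\bar p)/\lambda\big).$$

By (2),

$$\dot{\hat\chi}_2=G_1(y_d)-G_1(q). \tag{13}$$

In the variables $(q,p/\lambda)$ and the fast time $s=\lambda t$, gravity contributes a force $O(\eta^4)$.

**Lemma 5.** *Repeat a fixed loop from Lemma 4 at speed $\lambda$, starting at $t_*$, over a bounded interval of real time. Suppose that initially $Y=O(\eta)$ and $\hat\chi_2=O(1)$ as $\lambda\to\infty$. Then, uniformly in time and in the initial state,*

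$$Y=O(\eta),\qquad \hat\chi_1(t)=\hat\chi_1(t_*)+\alpha\int_{t_*}^t\hat\chi_2+O(\eta). \tag{14}$$

*Proof.* Let $(\phi_j,\rho_j,z_j)$ be the coordinates (9) of $(q,p/\lambda)$ after $j$ repetitions. There are $O(\eta^{-2})$ repetitions. By (13), $\hat\chi_2$ stays bounded, so $\rho_j=O(\eta^2)$. While $z_j$ remains in a fixed neighborhood of zero,

$$(\phi_{j+1},\rho_{j+1},z_{j+1})=\Psi(\phi_j,\rho_j,z_j)+O(\eta^4), \tag{15}$$

uniformly in $\phi_j$.

Apply Lemma A4 to $\psi(\rho,\cdot)$, and let $Z_j$ be the normal-form coordinate of $z_j$ at the parameter $\rho_j$. Then $Z_0=O(\eta)$ and

$$\|Z_{j+1}\|\le\|Z_j\|+O\big(\|Z_j\|^4+\eta^4\big).$$

As long as $\|Z_j\|\le\|Z_0\|+\eta$, the increments are $O(\eta^4)$ and their sum is $O(\eta^2)$. For large $\lambda$ this bound therefore persists, and $z_j=O(\eta)$ for all $j$.

Let $h_2$ be the quadratic part of $h(0,\cdot)$. From (12) and (15),

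$$z_{j+1}=\Theta z_j+O(\eta^2),\qquad \phi_{j+1}=\phi_j+\alpha T\rho_j+h_2(z_j)+O(\eta^3). \tag{16}$$

The terms $h_2(z_j)$ could add up to a drift of order one. Reversibility prevents this. The $\phi$-component of $\Psi R\Psi=R$ at $\rho=0$ reads

$$h(0,z)+h\big(0,\overline{\psi(0,z)}\big)=0.$$

Since $h(0,\cdot)$ has no linear part, it follows that $h_2(\overline{\Theta z})=-h_2(z)$. The substitution $z\mapsto\overline{\Theta z}$ preserves the squared modulus of each component of $z$, so these monomials are absent from $h_2$. Every other quadratic monomial in $z,\bar z$ is multiplied under $\Theta$ by a number different from $1$. Hence $h_2=g_2\circ\Theta-g_2$ for a quadratic form $g_2$, and

$$h_2(z_j)=g_2(z_{j+1})-g_2(z_j)+O(\eta^3).$$

Summing (16) gives $\phi_j=\phi_0+\alpha\sum_{i<j}T\rho_i+O(\eta)$. The sum is a Riemann sum of the Lipschitz function $\hat\chi_2$ with step $T/\lambda$. This proves (14) at the ends of the loops. Each loop lasts a fixed fast time, so Gronwall's inequality extends (14) to the times in between. ∎

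These lemmas allow the arm to imitate the two-dimensional system

$$\dot\chi_1=\alpha(t)\chi_2,\qquad \dot\chi_2=G_1(y_d)-G_1(y_d+\chi_1e_1), \tag{17}$$

in which the inverse inertia $\alpha$ is the input.

**Proposition 1.** *Let $\alpha$ be continuous on $[t_0,t_1]$, and use the coordinates (9) at $y_d(t_0)$. There are $C,\delta_*>0$, depending only on the arm and $y_d(t_0)$, with the following property. Let $\mathcal X$ be a compact set on which $\|\xi\|\le\delta$, where $0<\delta\le\delta_*$, and let $0<\varepsilon<t_1-t_0$. There is a piecewise continuous torque such that each solution of (1) from $\mathcal X$ is accompanied by a solution $\chi$ of (17) with*

$$|\chi_1(t_0)-\phi(t_0)|\le C\delta^2,\qquad \chi_2(t_0)=p_1(t_0),\qquad |\chi_2(t_1)-p_1(t_1)|\le\varepsilon,$$

$$\|\tilde q-\chi_1e_1\|\le\begin{cases}C\delta&\text{on }[t_0,t_0+\varepsilon],\\ \varepsilon&\text{on }[t_0+\varepsilon,t_1].\end{cases}$$

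*Proof.* We first work with (8). Given $\varepsilon'>0$, divide $[t_0,t_1]$ into finitely many pieces on which $y_d$ and $\alpha$ vary by at most $\varepsilon'$. For each piece, choose a regular configuration within $\varepsilon'$ of a value of $y_d$ on it. Choose there a loop from Lemma 4 with amplitude at most $\varepsilon'$, whose parameter is a value of $\alpha$ on the piece.

Apply Lemma 3 with a fixed $\lambda_0\ge1/\varepsilon'$. Take $\lambda_0$ so large that, for every $\lambda$, the time $t'$ lies before $t_0+\varepsilon$ and in the first half of the first piece. At $t'$ we have $Y=O(\eta)$ and $\hat\chi_2=O(1)$, relative to the nominal state $(y_d(t_0),0)$.

From $t'$ on, run the following inputs at speed $\lambda$ in each piece:

1. a fixed straight rest-to-rest motion to the chosen configuration;
2. as many complete loops as fit;
3. the zero input for the remaining time.

Parts 1 and 3 last a bounded fast time. They preserve $Y=O(\eta)$, change $\hat\chi_1$ by $O(\eta)$, and occupy real time $O(\eta^2)$. Lemma 5 covers part 2. The number of pieces does not depend on $\lambda$, and (13) bounds $\hat\chi_2$ independently of $\varepsilon'$ and $\lambda$. Thus, on $[t',t_1]$,

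$$\tilde q=\hat\chi_1e_1+O(\varepsilon')+O(\eta),\qquad \hat\chi_1(t)=\phi(t')+\int_{t'}^t\alpha\hat\chi_2+O(\varepsilon')+O(\eta).$$

The constants in $O(\varepsilon')$ do not depend on the partition or the loops. Those in $O(\eta)$ may depend on everything except $\lambda$.

Let $\chi$ solve (17) with $\chi(t_0)=(\phi(t'),p_1(t_0))$. It changes by $O(\varepsilon')$ on $[t_0,t']$, and so does $p_1$. System (17) is globally Lipschitz. Hence (13) and Gronwall's inequality give $\hat\chi-\chi=O(\varepsilon')+O(\eta)$ on $[t',t_1]$. At $t_1$ the nominal motion is at rest, so $\hat\chi_2=p_1$. Lemma 3 gives the bounds on $[t_0,t']$.

Choose first $\varepsilon'$ small and then $\lambda$ large, so that all these errors are below $\frac12\min\{\varepsilon,\delta\}$. Lemma 2, with this same tolerance, gives the torque. ∎

### 4.5. Control Law and Stability Analysis

We now choose $\alpha$ and prove Theorem 2.

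Put $\theta=\Lambda^{-1/2}<1$. By smoothing $-\theta\mu_1\operatorname{sgn}k$ on each unit interval, choose a $C^1$ function $c$ with

$$c(0)=0,\qquad |c|\le\theta\mu_1,\qquad \int_0^\infty\big|\,kc+\theta|k|\mu_1\big|\le(1-\theta)b .$$

Define

$$\sigma(t)=b-\int_0^tkc,\qquad \alpha=\frac{\dot c}{\sigma}+\frac{kJ^2}{\sigma^4}. \tag{18}$$

By (6), $\sigma\ge\theta(b+\int_0^t|k|\mu_1)\ge J/(\theta\mu_1)$. Therefore $\alpha$ is continuous and

$$\sqrt{c^2+J^2/\sigma^2}\le\sqrt{2/\Lambda}\;\mu_1 . \tag{19}$$

Consider the following Lyapunov function, which has the form of a Courant–Snyder invariant [17]:

$$V(t,\chi)=\sqrt{X_1^2+X_2^2},\qquad X_1=\frac{\chi_2}{\sigma},\qquad X_2=\frac{\sigma\chi_1-c\chi_2}{J}.$$

Since $\chi_1=cX_1+JX_2/\sigma$, inequality (19) gives $|\chi_1|\le\sqrt{2/\Lambda}\,\mu_1V$.

Write $\dot\chi_2=-k\chi_1+r$, where $|r|\le B\chi_1^2/2$. Substituting (18) yields

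$$\dot X_1=-\frac{kJ}{\sigma^2}X_2+\frac r\sigma,\qquad \dot X_2=\frac{kJ}{\sigma^2}X_1-\frac{cr}{J}.$$

The linear terms are a rotation. By (19), as long as $|\chi_1|\le\mu_1$,

$$\dot V\le\frac{B\mu_1^3}{2J}. \tag{20}$$

Define $\kappa>0$ by $1+4\kappa=\sqrt{\Lambda/2}$, and set

$$\kappa'=\frac{\kappa}{1+4\kappa},\qquad \bar V(t)=1+2\kappa-\kappa e^{-t}+\frac1{2J}\int_0^tB\mu_1^3 .$$

If $c_0\le2\kappa$, then $\bar V\le1+3\kappa$ by (7). By (20) and continuity, a solution of (17) with $V(\ell)\le\bar V(\ell)$ satisfies, for all $t\ge\ell$,

$$V(t)\le\bar V(t)-\kappa(e^{-\ell}-e^{-t}),\qquad |\chi_1(t)|\le(1-\kappa')\mu_1(t). \tag{21}$$

It remains to transfer (21) to the arm, one unit interval at a time. For an integer $\ell\ge0$, use the coordinates (9) at $y_d(\ell)$, and let $C_\ell,\delta_{*,\ell}$ be the constants of Proposition 1. Call a compact set of states *prepared at time $\ell$* if there is $0<\delta\le\delta_{*,\ell}$ such that:

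- $C_\ell\delta<\kappa'\min_i\mu_i(\ell)$;
- each state has $\|\xi\|\le\delta$;
- each state has $V(\ell,\chi_1,p_1)\le\bar V(\ell)$ whenever $|\chi_1-\phi|\le C_\ell\delta^2$.

The set $\mathcal B$ is prepared at time $0$ if $c_0$ is small. Indeed, at $y_d(0)$ we have

$$\tilde q^TM\tilde q=M_{11}\phi^2+\xi^TN^{-1}\xi,\qquad p^TWp\ge p_1^2/M_{11}.$$

So we may take $\delta=r_q\|N\|^{1/2}$, and

$$V(0,\phi,p_1)^2=\frac{p_1^2}{r_p^2M_{11}}+\frac{M_{11}\phi^2}{r_q^2}\le1 .$$

Changing $\phi$ by $C_0\delta^2$ changes $V$ by at most $C_0\|N\|\sqrt{M_{11}}\,r_q$, while $\bar V(0)=1+\kappa$. All requirements thus follow from (7), with $c_0$ depending only on $\Lambda$, the arm and $y_d(0)$.

Suppose the set reached at time $\ell$ is prepared. Apply Proposition 1 on $[\ell,\ell+1]$. The accompanying solutions satisfy (21). For small $\varepsilon$, continuity and positivity of the $\mu_i$ give

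$$\|\tilde q-\chi_1e_1\|\le\kappa'\min_i\mu_i$$

on the whole interval, and hence (4).

At time $\ell+1$, in the coordinates at $y_d(\ell+1)$, we have $\|\xi\|\le\varepsilon$ and $(\phi,p_1)=\chi(\ell+1)+O(\varepsilon)$. The margin $\kappa(e^{-\ell}-e^{-\ell-1})$ in (21) does not depend on $\varepsilon$. So, for small $\varepsilon$, the reached set is prepared at time $\ell+1$ with $\delta=\varepsilon$. Concatenating the torques proves Theorem 2. ∎

### 4.6. Attainable Funnels

**Corollary 1.** *Suppose that $t^{-1}\int_0^t|k|\to\bar k>0$.*

*(a) Every feasible funnel with $\mu_i=o(t^{-1/2})$ for $i\ge2$ satisfies*

$$\limsup_{t\to\infty}\sqrt t\,\mu_1(t)\ge\sqrt{\pi/8}\,\sqrt{J/\bar k}.$$

*(b) Let Assumption 1 hold. Fix $\Lambda>2$, $r_p$, and any positive continuous $\mu_2,\dots,\mu_n$. For all sufficiently small $r_q$ there is $\mu_1$ such that the funnel is feasible and*

$$\lim_{t\to\infty}\sqrt t\,\mu_1(t)=\sqrt{\Lambda/2}\,\sqrt{J/\bar k}.$$

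*(c) Let Assumption 1 hold and fix $r_p,\mu_0>0$. The common funnel $\mu_i=\mu_0(1+t)^{-\beta}$ is feasible for all small $r_q$ if $\beta\le1/2$. It is feasible for no $r_q$ if $\beta>1/2$.*

As $\Lambda\to2$, the ratio of the constants in (b) and (a) tends to $\sqrt{8/\pi}<1.6$.

*Proof.* (a) Suppose that $\mu_1\le Ct^{-1/2}$ for large $t$. Integration by parts gives $\int_0^t\Delta\le(2\bar kC+o(1))\sqrt t$. Then (5) gives $2\bar kC^2\ge\pi J/4$.

(b) Take

$$\mu_1(t)=\frac{\Lambda J}{\big(b^2+2\Lambda J\int_0^t|k|\big)^{1/2}}+\frac{r_q}{c_0}e^{-t}. \tag{22}$$

The first term satisfies (6) with equality, and enlarging $\mu_1$ preserves (6). Since $\int_0^t|k|\ge\bar kt/2$ for large $t$, we have $\int_0^\infty\mu_1^3=O(r_q^2)$ for fixed $r_p$. Thus (7) holds for small $r_q$.

(c) The function (22) satisfies $\sup_t\sqrt{1+t}\,\mu_1(t)=O(\sqrt{r_q})$. For $\beta\le1/2$ and small $r_q$ it therefore lies below the given funnel. The case $\beta>1/2$ follows from Theorem 1. ∎

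**Corollary 2.** *Let every joint have the funnel of [1],*

$$\mu(t)=(\mu_0-\mu_\infty)e^{-lt}+\mu_\infty,\qquad \mu_0>\mu_\infty>0,\quad l>0.$$

*(a) Feasibility requires*

$$\mu_\infty\Big(b+\frac{2L(\mu_0-\mu_\infty)}{l}\Big)\ge\frac\pi8J .$$

*(b) Let Assumption 1 hold, let $y_d$ be constant with $k\ne0$, and let $\Lambda>2$. Suppose that $r_q\le c_0\mu_0$, $\mu_0b\ge\Lambda J$, and*

$$\mu_\infty\Big(b+\frac{|k|(\mu_0-\mu_\infty)}{l}\Big)\ge\Lambda J .$$

*Then the funnel is feasible once $r_q,r_p,\mu_0,\mu_\infty$ are multiplied by any sufficiently small common factor.*

*Proof.* (a) At $t=l^{-1}\ln(\mu_0/\mu_\infty)$ we have $\mu\le2\mu_\infty$ and $\int_0^t\mu\le2(\mu_0-\mu_\infty)/l$. Apply (5).

(b) Let $b(t)=b+|k|(\mu_0-\mu(t))/l$. The product $\mu(t)b(t)$ is a concave function of $\mu(t)$, so it is at least $\Lambda J$. Set

$$t_*=\frac{b(\infty)}{2|k|\mu_\infty},\qquad v(t)=(1+t/t_*)^{-1/2},$$

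and narrow the base funnel to $\mu_1=(\mu_0-\mu_\infty)e^{-lt}+\mu_\infty v$. Then $\mu_1\ge v\mu$ and

$$b+|k|\int_0^t\mu_1=b(t)+b(\infty)(1/v-1)\ge b(t)/v .$$

This gives (6). The common scaling preserves (6), $t_*$ and $r_q/\mu_0$, and it sends $r_q$ and $J^{-1}\int_0^\infty\mu_1^3$ to zero. This gives (7). ∎

**Remark 3:** *The rate $l$ and the final width $\mu_\infty$ are usually treated as independent design parameters. With all sensors faulty they are coupled. A faster transient leaves gravity less time to act and raises the lower bound on the final width.*

## 5. Examples

### 5.1. Example 1: Planar Rigid Manipulators

Consider a planar arm with $n\ge2$ links of masses $m_i>0$ and lengths $l_i>0$. The center of mass of link $i$ lies on the link, at distance $d_i>0$ from joint $i$. The case $n=2$ is the standard two-link arm, the type used in the first example of [1]. We show that Assumption 1 holds for every reference.

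Use the absolute angles $\theta_i=q_1+\dots+q_i$. This linear change transforms $W$ by a constant congruence, so the family of functions $\operatorname{tr}(SW)$, $S>0$, is unchanged. The base direction becomes $\mathbf 1=(1,\dots,1)^T$. In these angles,

$$M_{ij}=a_{ij}\cos(\theta_i-\theta_j),\qquad a_{ij}=a_{ji}=l_ih_j>0\ \ (i<j),\qquad h_j=m_jd_j+l_j\sum_{i>j}m_i,$$

and the diagonal entries are constant.

Let a prime denote differentiation in a direction $v$. Then

$$M'_{ij}=-a_{ij}\sin(\theta_i-\theta_j)(v_i-v_j),\qquad M''_{ij}=-M_{ij}(v_i-v_j)^2 .$$

With $\Sigma=WSW$ evaluated at the given configuration,

$$\operatorname{tr}(SW'')=2\operatorname{tr}(\Sigma M'WM')+\sum_{i,j}\Sigma_{ij}M_{ij}(v_i-v_j)^2 . \tag{23}$$

- For (a), choose $\Sigma=M$. Both terms in (23) are nonnegative. They vanish together only if $M'=0$ and $M_{ij}(v_i-v_j)=0$ for all $i,j$. Sine and cosine have no common zero, so $v$ must be a multiple of $\mathbf 1$.
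- For (b), take a straight configuration, where $M'=0$. As $\Sigma$ varies, (23) gives all linear combinations of the forms $(v_i-v_j)^2$. By polarization, these are all the quadratic forms on $\mathbb R^n/\mathbb R\mathbf 1$.
- For (c), the base inertia in joint coordinates is $\sum_{i,j}a_{ij}\cos(\theta_i-\theta_j)$, which is not constant.

In a vertical plane, $U=g\sum_jh_j\sin\theta_j$, so $k=-U(y_d)$. Thus $|k|$ is the weight of the arm times the vertical distance between its center of mass and the base axis. Corollary 1 applies to every set point where this distance is nonzero, including the upright pose. It also applies to every periodic reference along which the distance is not identically zero.

### 5.2. Example 2: Manipulators with a Vertical Base Axis

The solar tracker of [1] has $G_1\equiv0$, so $L=B=k=0$. Theorem 1 gives

$$\mu_1(t)\ge\frac\pi4\,\frac{r_q}{\sqrt{M_{11}(y_d(0))}}\qquad\text{for all }t.$$

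The base funnel cannot vanish, as the rotational symmetry also shows. This does not conflict with the simulations in [1], where the faults begin after a long period of healthy measurement. We have not checked Assumption 1 for this arm.

The arms of Example 1 in a horizontal plane also have $G_1\equiv0$, and they do satisfy Assumption 1. Under the first condition in (7), Theorem 2 enforces every base funnel with $\mu_1\ge\Lambda r_q/\sqrt{M_{11}(y_d(0))}$, together with arbitrarily fast funnels on the other joints.

## 6. Conclusion

This paper studied performance prescription on the true tracking error of a frictionless manipulator whose sensors are all faulty. The necessary condition (5) and the sufficient condition (6) both compare the initial uncertainty with the product of the base funnel width and the momentum spread that gravity can generate. Under the hypotheses of Corollary 1, the sharp decay exponent is $1/2$, and only the base joint is subject to it.

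The sufficiency result is an existence theorem. It needs an exact model, a small initial position error, and increasingly fast vibrations with no torque bound. Remark 2 shows that unbounded speeds cannot be avoided for vanishing funnels.

Several questions remain open. They include the gap between the constants $\pi/4$ and $2$, large initial position errors, and spatial arms that violate Assumption 1. Friction and known bounds on the fault rate fall outside Theorem 1 and may permit faster funnels.

## Appendix A. Mathematical Background

### A.1. Non-Squeezing

**Lemma A1** [14]. *If the open ball of radius $r$ in $\mathbb R^{2n}$ embeds symplectically into $\mathcal D\times\mathbb R^{2n-2}$, where $\mathcal D$ is a disc in the $(q_1,p_1)$-plane, then $\mathcal D$ has area at least $\pi r^2$.*

The same holds for a rectangle, since it admits an area-preserving embedding into any disc of larger area.

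### A.2. Control-Affine Systems

**Lemma A2** [18, Theorem 1]. *Consider $\dot y=f_0(y)+\sum_iv_if_i(y)$ with smooth vector fields on a compact time interval. Let uniformly bounded inputs $v^\nu$ converge weakly to $v$, and let the initial states converge. If the limiting solution exists on the interval, the solutions converge to it uniformly.*

Since the initial states may vary with $\nu$, the convergence is uniform over compact sets of initial states.

**Lemma A3** (see [19]). *Let a family of matrices generate the Lie algebra of a connected matrix Lie group. Suppose that $\{e^{tX}:t\in\mathbb R\}$ is relatively compact in the group for each member $X$. Then every group element is a finite product of factors $e^{tX}$ with $t\ge0$ and $X$ in the family.*

Indeed, let $\mathcal S$ be the semigroup of such products. Recurrence puts each $e^{-tX}$ in its closure, so $\mathcal S$ is dense. By the accessibility theorem of [19], $\mathcal S^{-1}$ has interior points. Hence $g\mathcal S^{-1}$ meets $\mathcal S$ for every $g$, and so $g\in\mathcal S$.

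### A.3. Birkhoff Normal Form

**Lemma A4** (see [20, Appendix 7]). *Let $\psi(\rho,\cdot)$ be a smooth family of local symplectic maps of $\mathbb C^m$, with $\psi(0,0)=0$ and $D_z\psi(0,0)=\operatorname{diag}(e^{\mathrm i\vartheta_j})$. Suppose that $\sum_j\nu_j\vartheta_j\notin2\pi\mathbb Z$ for all integer vectors with $0<\sum_j|\nu_j|\le4$. Then, for small $\rho$, there is a smooth family of local coordinates $Z=Z(\rho,z)$, with $Z(0,0)=0$, in which the components of the map are*

$$Z^{(j)}\mapsto Z^{(j)}\exp\mathrm i\Big(\vartheta_j(\rho)+\sum_l\beta_{jl}(\rho)|Z^{(l)}|^2\Big)+O(\|Z\|^4),$$

*with real $\vartheta_j(\rho)$ and $\beta_{jl}(\rho)$.*

The dependence on $\rho$ is smooth for the following reason. The fixed point and its simple eigenvalues on the unit circle persist smoothly, and the normalization solves finitely many linear equations with nonzero divisors.
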